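# Bounding the Value of Uncertainty Cancellation via Model-Free Forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive predictive controllers learn an additive term $f(x)$ in the dynamics in order to cancel it, whereas robust controllers use only a bound on its range. We ask how much safety even a perfect model of $f$ can add. We consider stabilizable linear systems that start at rest, with measured state and symmetric convex constraints, and take the worst case over all functions $f$ with values in a given centered ellipsoid. Let $\gamma_{\rm mod}$ and $\gamma_{\rm rob}$ be the smallest dilations of the constraint set that can be enforced with and without the model. Let $\mu$ be the smallest root-mean-square dilation that linear feedback achieves when $f$ is replaced by white Gaussian noise. We prove that $\gamma_{\rm rob}\le 4\gamma_{\rm mod}+8\mu$ in every dimension, for matched and unmatched uncertainty. For rank-one uncertainty and an ellipsoidal constraint, this determines $\gamma_{\rm rob}$ up to a universal factor. If there is no process noise and the state only has to stay bounded under limited inputs, the model multiplies the tolerable uncertainty by at most $9M$, where $M$ is the product of the moduli of the unstable poles. In that setting, for unstable single-input systems with matched uncertainty, cancellation multiplies it by at least $M$. The proofs replace the model by a forecast made from past data alone. They establish that this forecast exists, but give no efficient algorithm for it.

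## I. Introduction

A controller for a constrained system can treat an unknown term in the dynamics in two ways. It can bound the term and reject it as a disturbance, or it can learn the term and cancel it. Learning requires features, data and a calibrated estimator, so a designer would like to know in advance what it can buy.

Sinha, Harrison, Richards and Pavone [1] combine cancellation with robust model predictive control (MPC). In their double-integrator simulations, the resulting controller tolerates about twice as much uncertainty as a benchmark that uses only the range of the unknown term. Such an experiment compares two particular designs. It does not tell us whether the advantage comes from the information in the model, or whether a better robust controller could recover it.

In this work, we compare the best controllers of both kinds. One might expect the gap to be a worst-case quantity, since a robust controller can be surprised at every step and the surprises can be aligned with its impulse response. We show that the gap is controlled by an average-case quantity. Up to universal constants, not knowing the uncertain term costs no more than white noise entering through the same channel.

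### A. Related Work

*1) Adaptive Robust MPC:* Many learning-based schemes certify safety through an outer bound on the unknown dynamics [2], [3], using robust MPC with affine feedback [4]. The scheme in [1] also uses the value of the learned model at the current state. These works give sufficient conditions for safety. They do not bound the advantage of one information pattern over the other.

*2) Robust Control and Preview:* Rejection of persistent bounded disturbances is the subject of invariant set theory [5] and $\ell_1$ control [6], [7], where nonlinear feedback can outperform linear feedback [8]. The classical comparison of peak and quadratic gains loses a factor proportional to the state dimension [9]. Liu and Ozay [10], [11] study how safe sets grow with disturbance preview, with rates that depend on the system, and [12] treats preview for quadratic costs. The product of the unstable poles is known to govern stabilization under power and data-rate limits [13], [14]. We are not aware of an earlier dimension-free bound on the value of knowing the current disturbance under hard constraints.

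*3) Forecasting and Vector Balancing:* Forecasts that pass prescribed tests on every data sequence are familiar in online learning [15], [16]. Exponential weights passes $T$ linear tests at a cost of $\sqrt{\log T}$, whereas a hard constraint imposes a new test at every time.

To avoid this cost we adapt ideas from discrepancy theory. Banaszczyk [17] used Ehrhard symmetrization and a backward recursion on convex sets. Guo, Fang and Lu [18], following a Fisher information argument of Smirnov and Vershynin [19], proved the Komlós conjecture by showing that this recursion preserves a variational bound; see also [20], [21].

The closest result to our forecasting theorem is [18, Prop. 2.2]. If their recursion is read as a controllable set computation, it gives a scalar forecast of amplitude $2$ for finitely many linear outputs. Its error is proportional to the square root of the *sum* of the output variances. We treat arbitrary norms and vector uncertainty, and we reduce the amplitude to $1+\varepsilon$. The plan of our Lemma 3, which is to symmetrize fibers and then use convexity of an eigenvalue along sections, is taken from [18].

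### B. Contributions

We prove that every sequence in the Euclidean unit ball can be forecast so that a given linear filter of the forecast errors never exceeds $8$ times its root-mean-square response to white noise. This holds in every norm and dimension.

Cancelling this forecast gives the bound $\gamma_{\rm rob}\le4\gamma_{\rm mod}+8\mu$ of the abstract, and a variant with $1+\varepsilon$ in place of $4$ and a larger coefficient on $\mu$. We prove a converse that loses a factor $O(\sqrt{k\log 2p})$ for uncertainty of rank $k$ and $p$ quadratic constraints. For noise-free, unstable, single-input systems with matched uncertainty and only an input limit, we determine the value of cancellation within a factor of $9$.

### C. Organization

We pose the problem in §II and collect background in §III. In §IV we state what we need from a forecaster and derive the control results. We construct the forecaster in §V, give examples in §VI, and conclude in §VII.

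## II. Problem Formulation

As in [1], we consider the system
$$
x(t+1)=Ax(t)+Bu(t)+f(x(t))+v(t),\tag{1}
$$
with measured state $x(t)\in\mathbb R^n$ and input $u(t)\in\mathbb R^m$. The noise $v(t)$ is an arbitrary sequence in a compact convex set $\mathcal V\ni0$. We write $z=(x,u)$, $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its closed unit ball, and $\oplus$ for the Minkowski sum.

**Assumption 1 (structure).** The pair $(A,B)$ is stabilizable. The uncertain term is $f(x)=W\phi(x)$, where $W\in\mathbb R^{n\times d}$ is nonzero and $\|\phi(x)\|\le1$. The constraint set $\mathcal Z$ is the unit ball of a norm $\|\cdot\|_{\mathcal Z}$ on $\mathbb R^{n+m}$.

Thus $f$ takes values in the ellipsoid $\mathcal F=W\mathbb B$. As in [1], no regularity of $\phi$ is assumed. The uncertainty is *matched* if $\mathcal F\subseteq\operatorname{Range}(B)$. A *controller* is any deterministic rule that computes $u(t)$ from $x(0),\dots,x(t)$.

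**Definition 1 (safety levels).** Let $x(0)=0$.

- The *model-based level* $\gamma_{\rm mod}$ is the infimum of all $\gamma$ such that, for every $f:\mathbb R^n\to\mathcal F$, some controller keeps $\|z(t)\|_{\mathcal Z}\le\gamma$ for all times and all noise sequences. The controller may depend on $f$.
- The *robust level* $\gamma_{\rm rob}$ is the infimum of all $\gamma$ such that a single controller does so when $f(x(t))$ is replaced by an arbitrary sequence $f(t)\in\mathcal F$.

No learning controller whose guarantee is uniform over bounded feature maps can certify a level below $\gamma_{\rm mod}$. If $\mathcal V=\{0\}$, the reciprocal of each level is the largest scaling of $\mathcal F$ that can be tolerated within $\mathcal Z$.

**Definition 2 (white-noise level).** Let $g_0,g_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^d$. For a gain $K$ with $(A-BK)^jW\to0$, set
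$$
G_j=\begin{bmatrix}I\\-K\end{bmatrix}(A-BK)^jW,\qquad z_K=\sum_{j\ge0}G_jg_j,\qquad \mu_K^2=\mathbb E\|z_K\|_{\mathcal Z}^2.\tag{2}
$$
The *white-noise level* is $\mu=\inf_K\mu_K$.

If $\|z\|_{\mathcal Z}^2=x^\top Qx+u^\top Ru$, then $\mu^2=\operatorname{tr}(W^\top PW)$, where $P$ is the stabilizing solution of the LQR Riccati equation.

## III. Background

### A. Invariant Sets

The standard recursion for invariant sets [5] shows that, in the worst case, a model is useful only through its value at the current state.

**Lemma 1.** Let $\mathcal C\subset\mathbb R^{n+m}$ be compact and let $x(0)=0$. Suppose that for every $f:\mathbb R^n\to\mathcal F$ some controller keeps $z(t)\in\mathcal C$ for all noise sequences. Then there is a map $\pi$ such that $u(t)=\pi(x(t),f(t))$ keeps $z(t)\in\mathcal C$ for all sequences $f(t)\in\mathcal F$ and $v(t)\in\mathcal V$.

*Proof.* Let $\mathcal S_0=\mathbb R^n$. Let $\mathcal S_{j+1}$ be the set of $x$ such that, for every $y\in\mathcal F$, some $u$ satisfies
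$$(x,u)\in\mathcal C,\qquad Ax+Bu+y+\mathcal V\subseteq\mathcal S_j.$$
These sets are closed and nested. For $x\in\mathcal S_j\setminus\mathcal S_{j+1}$, let $f(x)$ be a value $y$ for which no such $u$ exists. Put $f=0$ on $\mathcal S_\infty=\bigcap_j\mathcal S_j$.

Under this $f$, at a state outside $\mathcal S_\infty$ every input either violates the constraint or lets the noise decrease the index $j$. Hence $0\in\mathcal S_\infty$. For $x\in\mathcal S_\infty$ and $y\in\mathcal F$, compactness gives one $u$ that works for every $j$. We take it as $\pi(x,y)$. ∎

### B. Gaussian Inequalities

Let $\nu$ denote the standard Gaussian measure in any dimension, and let $\Phi$ be the standard normal distribution function. We use the following facts, with $\theta\in(0,1)$.

- **(G1)** A Gaussian measure $\mathbb P$ on a separable Banach space satisfies $\mathbb P((1-\theta)C\oplus\theta D)\ge\mathbb P(C)^{1-\theta}\mathbb P(D)^\theta$ for open sets $C,D$ [22].
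- **(G2)** For nonempty open convex sets, $\Phi^{-1}(\nu((1-\theta)C\oplus\theta D))\ge(1-\theta)\Phi^{-1}(\nu(C))+\theta\Phi^{-1}(\nu(D))$ [23].
- **(G3)** A centered Gaussian measure $\mathbb P$ on a Euclidean space satisfies $\mathbb P(C\cap D)\ge\mathbb P(C)\mathbb P(D)$ for closed convex sets symmetric about the origin [24].
- **(G4)** For bounded Lipschitz $\psi$, we have $\operatorname{Ent}(\psi^2)\le2\int\|\nabla\psi\|^2d\nu$, where $\operatorname{Ent}(h)=\int h\log(h/\!\int h\,d\nu)\,d\nu$ [25].
- **(G5)** If $N$ is $1$-Lipschitz and $s>0$, then $\nu\{N\ge\int N\,d\nu+s\}\le e^{-s^2/2}$ [22].

### C. Dirichlet Eigenvalues

Write $w\in(\mathbb R^d)^J$ in blocks $w_1,\dots,w_J$. For $q\in(0,\infty)^J$, let $|q|=\sum_jq_j$ and
$$
\mathcal E_q(\psi)=\sum_{j}q_j\int\|\nabla_{w_j}\psi\|^2d\nu,\qquad 
\lambda_q(\mathcal K)=\inf_\psi\frac{\mathcal E_q(\psi)}{\int\psi^2d\nu}.
$$
Here $\mathcal K$ is open, and the infimum is over *test functions*: nonzero, bounded, Lipschitz functions $\psi\ge0$ that vanish outside $\mathcal K$. We set $\lambda_q(\emptyset)=\infty$. For $J=0$ the space is a single point, whose eigenvalue is $0$.

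**Lemma 2.** Let $\mathcal K_0,\mathcal K_1$ be nonempty, open and convex.

1. For $\theta\in(0,1)$, we have $\lambda_q((1-\theta)\mathcal K_0\oplus\theta\mathcal K_1)\le(1-\theta)\lambda_q(\mathcal K_0)+\theta\lambda_q(\mathcal K_1)$.
2. If both sets are symmetric about the origin, then $\lambda_q(\mathcal K_0\cap\mathcal K_1)\le\lambda_q(\mathcal K_0)+\lambda_q(\mathcal K_1)$.

*Proof.* Consider the stationary Ornstein–Uhlenbeck process with generator $\sum_jq_j(\Delta_{w_j}-w_j\cdot\nabla_{w_j})$. Let $P_\tau(\mathcal K)$ be the probability that it stays in $\mathcal K$ during $[0,\tau]$.

The process killed on leaving $\mathcal K$ has a self-adjoint semigroup $e^{-\tau L}$ on $L^2(\mathcal K,\nu)$. Its form is $\mathcal E_q$ with Dirichlet boundary conditions [26, §4.4], so the bottom of the spectrum of $L$ is $\lambda_q(\mathcal K)$. Thus
$$P_\tau(\mathcal K)=\langle1,e^{-\tau L}1\rangle\le e^{-\tau\lambda_q(\mathcal K)}.$$
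For a test function $\psi\le1$, positivity and Jensen's inequality for the spectral measure give
$$P_\tau(\mathcal K)\ge\langle\psi,e^{-\tau L}\psi\rangle\ge\|\psi\|_{L^2}^2\exp\big(-\tau\mathcal E_q(\psi)/\|\psi\|_{L^2}^2\big).$$
Therefore $\lambda_q(\mathcal K)=-\lim_{\tau\to\infty}\tau^{-1}\log P_\tau(\mathcal K)$.

Part 1 now follows from (G1) on path space. For part 2, apply (G3) to the process sampled at finitely many times, with the closed sets $r\overline{\mathcal K}_0$ and $r\overline{\mathcal K}_1$, where $r<1$. Refining the times and then letting $r\uparrow1$ gives $P_\tau(\mathcal K_0\cap\mathcal K_1)\ge P_\tau(\mathcal K_0)P_\tau(\mathcal K_1)$. ∎

## IV. Robust Control via Forecast Cancellation

### A. Forecasting Desiderata

No forecast of an arbitrary sequence can be accurate at each step. We require only that its errors are small after passing through the closed loop.

**Definition 3 (achievable pair).** A *forecaster* computes $\hat\phi(t)\in\mathbb R^d$ from $\phi(0),\dots,\phi(t-1)$. A pair $(\alpha,\beta)$ with $\alpha\ge1$ is *achievable* if the following holds. For every $d$, every finite-dimensional normed space $(Y,\|\cdot\|_Y)$, and every square-summable sequence of linear maps $G_j:\mathbb R^d\to Y$, some forecaster satisfies
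$$
\|\hat\phi(t)\|\le\alpha,\qquad
\Big\|\sum_{j=0}^tG_j\big(\phi(t-j)-\hat\phi(t-j)\big)\Big\|_Y\le\beta\Big(\mathbb E\Big\|\sum_{j\ge0}G_jg_j\Big\|_Y^2\Big)^{1/2}\tag{3}
$$
for all $t\ge0$ and all sequences $\phi(t)\in\mathbb B$.

Theorem 4 in §V, whose proof does not use the results of this section, shows that the pairs
$$
(4,\,8)\qquad\text{and}\qquad\big(1+\varepsilon,\ 40\sqrt{\log(e/\varepsilon)}\big),\quad0<\varepsilon\le1,\tag{4}
$$
are achievable.

### B. Certainty Equivalent Cancellation

Let $\pi$ be a policy designed for an exact model. We give it the forecast in place of the model, and let a linear gain absorb the forecast error. Fix $K$ as in Definition 2 and a forecaster satisfying (3) for the matrices (2) and the norm $\|\cdot\|_{\mathcal Z}$. Starting from $\eta(0)=0$, apply
$$
\begin{aligned}
u(t)&=\pi\big(x(t)-\eta(t),\,W\hat\phi(t)\big)-K\eta(t),\\
\eta(t+1)&=(A-BK)\eta(t)+W\big(\phi(t)-\hat\phi(t)\big).
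\end{aligned}\tag{5}
$$
Here $\phi(t)$ is obtained after the step, from any decomposition
$$x(t+1)-Ax(t)-Bu(t)=W\phi(t)+v'(t),\qquad\phi(t)\in\mathbb B,\quad v'(t)\in\mathcal V.$$
It need not equal the true feature vector, so (5) uses no model of $f$.

**Theorem 1.** Let $\mathcal C$ be any set and $x(0)$ any initial state. Suppose $u(t)=\pi(x(t),f(t))$ keeps $z(t)\in\mathcal C$ for all sequences $f(t)\in\alpha\mathcal F$ and $v(t)\in\mathcal V$. Then (5) keeps
$$z(t)\in\mathcal C\oplus\beta\mu_K\mathcal Z$$
for all sequences $f(t)\in\mathcal F$ and $v(t)\in\mathcal V$.

*Proof.* Put $\xi=x-\eta$ and $\hat f=W\hat\phi\in\alpha\mathcal F$. Then $\xi(0)=x(0)$ and
$$\xi(t+1)=A\xi(t)+B\pi(\xi(t),\hat f(t))+\hat f(t)+v'(t).$$
In this system the forecast is the exact value of the uncertain term, so $(\xi,\pi(\xi,\hat f))\in\mathcal C$. The remainder of $z$ is $(\eta,-K\eta)$. At time $t+1$ it equals the sum in (3), so its norm is at most $\beta\mu_K$. ∎

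**Remark 1.** For $\pi(x,\hat f)=-Kx-B^\dagger\hat f$, the law (5) reduces to $u=-Kx-B^\dagger\hat f$. This is a matching certainty equivalent policy in the sense of [1], with the forecast as its estimate.

### C. The Value of the Model

**Theorem 2.** Under Assumption 1,
$$
\gamma_{\rm mod}\le\gamma_{\rm rob}\le4\gamma_{\rm mod}+8\mu,\tag{6}
$$
and for every $\varepsilon\in(0,1]$,
$$
\gamma_{\rm rob}\le(1+\varepsilon)\gamma_{\rm mod}+40\sqrt{\log(e/\varepsilon)}\;\mu.\tag{7}
$$
If, in addition, $\mathcal Z=\{z:z^\top H_iz\le1,\ i=1,\dots,p\}$ with $H_i\succeq0$, and $k=\operatorname{rank}W$, then
$$
\mu\le c_p\sqrt k\,\gamma_{\rm rob},\tag{8}
$$
where $c_1=1$ and $c_p=2\sqrt{\log2p}$ for $p\ge2$.

*Proof.* A robust controller works for every $f$, which gives the first inequality.

For the upper bounds, take $\gamma>\gamma_{\rm mod}$ and the map $\pi$ of Lemma 1 for $\mathcal C=\gamma\mathcal Z$. Since $\mathcal V/\alpha\subseteq\mathcal V$, the map $(x,y)\mapsto\alpha\pi(x/\alpha,y/\alpha)$ satisfies the hypothesis of Theorem 1 with $\mathcal C=\alpha\gamma\mathcal Z$. Hence $\gamma_{\rm rob}\le\alpha\gamma+\beta\mu_K$. Taking infima and using (4) proves (6) and (7).

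For (8), both $\mathcal F$ and $\mu$ depend only on $WW^\top$, so we may assume $d=k$. Take a robust controller with level $\gamma$. Apply $v=0$ and $f(t)=W\epsilon(t)/\sqrt k$, where all entries of the vectors $\epsilon(t)$ are independent random signs. Let $\Sigma$ be a limit point of $T^{-1}\sum_{t<T}\mathbb E\,z(t)z(t)^\top$. Since $z(t)$ is bounded and independent of $\epsilon(t)$,
$$
\operatorname{tr}(H_i\Sigma)\le\gamma^2,\qquad\Sigma_{xx}=[A\ \ B]\,\Sigma\,[A\ \ B]^\top+WW^\top/k.
$$
Set $K=-\Sigma_{ux}\Sigma_{xx}^\dagger$ and $S=[I\ \ {-K^\top}]^\top$. The Schur complement gives $\Sigma\succeq S\Sigma_{xx}S^\top$, and therefore
$$\Sigma_{xx}\succeq(A-BK)\Sigma_{xx}(A-BK)^\top+WW^\top/k.$$
Iterating shows that $(A-BK)^jW\to0$ and $\operatorname{Cov}(z_K)\preceq k\Sigma$. Thus each $X_i=z_K^\top H_iz_K/(k\gamma^2)$ has mean at most $1$, which settles $p=1$.

Each $X_i$ is a weighted sum of squared standard Gaussians, with nonnegative weights of total at most $1$. By convexity, $\mathbb Ee^{X_i/4}\le\sqrt2$. Hence $\mathbb E\max_iX_i\le4\log(\sqrt2p)\le c_p^2$ for $p\ge2$. ∎

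**Corollary 1.** Under Assumption 1, if $W$ is a single column and $\|z\|^2_{\mathcal Z}=x^\top Qx+u^\top Ru$, then
$$
\max\big\{\gamma_{\rm mod},\sqrt{W^\top PW}\big\}\le\gamma_{\rm rob}\le4\gamma_{\rm mod}+8\sqrt{W^\top PW}.
$$

In this case, the model improves the safety level by a large factor exactly when the Riccati quantity $\sqrt{W^\top PW}$ is much larger than $\gamma_{\rm mod}$.

**Remark 2.** The bounds (6) and (7) extend to the box bounds used in [1]. Write the box as a sum of segments $W_i[-1,1]$, and run one forecaster and one error state for each segment. Adding the forecasts and the error states gives the same bounds, with $\mu$ replaced by the sum of the white-noise levels of the $W_i$.

### D. Input-Limited Systems

Now let $\mathcal V=\{0\}$ and $x(0)=0$. We require $u(t)\in\mathcal U$, where $\mathcal U\ni0$ is compact and convex, but ask only that the state stay bounded.

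Let $\rho_{\rm mod}$ be the supremum of all $\rho\ge0$ with the following property: there is a compact set $\mathcal X$ such that, for every $f:\mathbb R^n\to\rho\mathcal F$, some controller keeps $z(t)\in\mathcal X\times\mathcal U$. Define $\rho_{\rm rob}$ in the same way, with a single controller and arbitrary sequences in $\rho\mathcal F$. Finally, let
$$M=\prod_{i=1}^n\max\{1,|\lambda_i(A)|\}.$$

**Theorem 3.** Let $(A,B)$ be stabilizable and let $\mathcal F$ be a centered ellipsoid or box.

1. For every achievable pair, $\rho_{\rm rob}\le\rho_{\rm mod}\le(\alpha+\beta\sqrt{M^2-1})\,\rho_{\rm rob}$. In particular, $\rho_{\rm mod}\le9M\rho_{\rm rob}$, and $\rho_{\rm mod}=\rho_{\rm rob}$ if $M=1$.
2. Suppose $m=1$, $\mathcal U=[-1,1]$, $\mathcal F=B[-1,1]$ and $M>1$. Then $\rho_{\rm mod}=1$, this value is attained by cancellation, and
$$M\le\rho_{\rm mod}/\rho_{\rm rob}\le9M.$$

*Proof.* *Part 1.* The first inequality is immediate. Fix $\Gamma>\alpha+\beta\sqrt{M^2-1}$.

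We first treat a segment $[-b,b]$ with $b\neq0$. Restrict $A$ to the controllable subspace of $(A,b)$. As in minimum-energy stabilization [13], choose a row gain $L$ that keeps the stable poles and moves each pole $\lambda$ with $|\lambda|>1$ to $1/\bar\lambda$. Let it move each pole on the unit circle to $(1-\delta)\lambda$. Then
$$
1-\sum_{j\ge0}L(A-bL)^jb\,\zeta^{-j-1}=\frac{\det(\zeta I-A)}{\det(\zeta I-A+bL)}
$$
has modulus at most $M(1-\delta/2)^{-n}$ on $|\zeta|=1$. By Parseval's identity,
$$\sum_j|L(A-bL)^jb|^2\le M^2(1-\delta/2)^{-2n}-1.$$

Apply (3) with $G_j=(A-bL)^jb$ and $\|\eta\|_Y^2=|L\eta|^2+\delta'\|\eta\|^2$, taking $\delta$ and then $\delta'$ small. For $f(t)=b\phi(t)$, the solution of
$$\eta(t+1)=(A-bL)\eta(t)+b(\phi(t)-\hat\phi(t)),\qquad\eta(0)=0,$$
is uniformly bounded and satisfies $|\hat\phi+L\eta|\le\Gamma$. The vector $\hat f=b(\hat\phi+L\eta)$ is computed from the past, lies in $\Gamma[-b,b]$, and gives
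$$
\eta(t+1)=A\eta(t)+f(t)-\hat f(t).\tag{9}
$$

Now let $\mathcal F_0$ be a finite sum of centered segments. Decompose each observed $f(t)\in\mathcal F_0$ along the segments and add the resulting signals. This gives $\hat f(t)\in\Gamma\mathcal F_0$, computed from the past, for which (9) is uniformly bounded.

Take $0<\rho<\rho_{\rm mod}$ and $\delta''>0$. A box is a sum of segments and a Euclidean ball is a limit of such sums. We can therefore choose
$$\frac{\rho}{(1+\delta'')\Gamma}\mathcal F\subseteq\mathcal F_0\subseteq\frac\rho\Gamma\mathcal F.$$
Let $\pi$ be the map of Lemma 1 for $\rho\mathcal F$, and apply $u=\pi(x-\eta,\hat f)$. By (9), the state $x-\eta$ is driven by the known term $\hat f\in\rho\mathcal F$. So $u\in\mathcal U$ and $x$ is uniformly bounded. Hence $\rho_{\rm rob}\ge\rho/((1+\delta'')\Gamma)$, and the inequality follows by taking limits.

The last two claims follow from (4), using $4+8\sqrt{M^2-1}\le\sqrt{80}\,M$ and letting $\varepsilon\to0$, respectively.

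*Part 2.* For $\rho\le1$, cancellation keeps $x=0$. For $\rho>1$, take a complex row vector $\ell$ with $\ell A=\lambda\ell$ and $|\lambda|>1$. By stabilizability we may normalize $\ell B=1$. Choose $f(t)=\pm\rho B$ with the sign of $\operatorname{Re}(\lambda\ell x(t))$. For every admissible input,
$$|\ell x(t+1)|^2\ge|\ell x(t)|^2+(\rho-1)^2.$$
This $f$ is a function of the state, so $\rho_{\rm mod}=1$.

It remains to show $\rho_{\rm rob}\le1/M$. Suppose a robust controller tolerates $\rho>0$. Project onto the spectral subspace of the eigenvalues with $|\lambda|>1$. This gives a controllable pair $(A_u,b)$ with $|\det A_u|=M$.

Let $\mathcal S$ be the closed convex hull of the projected reachable states, and let $\mathcal S_0=\{y:y+[-\rho b,\rho b]\subseteq\mathcal S\}$. Each projected reachable state $x$ has $A_ux\in\mathcal S_0\oplus[-b,b]$. This set is compact and convex, so
$$A_u\mathcal S\subseteq\mathcal S_0\oplus[-b,b].$$
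The span of $\mathcal S$ contains $b$ and is $A_u$-invariant. Since also $0\in\mathcal S$, controllability shows that $\mathcal S$ has positive volume.

By Fubini's theorem, $\operatorname{vol}(\mathcal S_0\oplus[-tb,tb])=V_0+tV_1$ for $t\ge0$, with $V_0,V_1\ge0$. Hence
$$M(V_0+\rho V_1)\le M\operatorname{vol}\mathcal S\le V_0+V_1.$$
As $V_0+V_1>0$, this gives $M\min\{1,\rho\}\le1$. Since $M>1$, we obtain $\rho\le1/M$. ∎

## V. Forecasting Laws

We construct the forecaster backward in time. The admissible error sequences form a convex set. At each step we discard the histories whose continuations have small Gaussian measure. The measure of the whole set may vanish as the horizon grows, so we track its Dirichlet eigenvalues instead.

### A. Discarding Thin Fibers

For $\kappa>0$, call an open convex set $\mathcal K\subseteq(\mathbb R^d)^J$ *$\kappa$-thick* if $\lambda_q(\mathcal K)\le\kappa|q|$ for all $q\in(0,\infty)^J$. Such a set is nonempty. For $y\in(\mathbb R^d)^{J-1}$, write $\mathcal K_y=\{w\in\mathbb R^d:(y,w)\in\mathcal K\}$.

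**Lemma 3.** If $J\geq1$, $\mathcal K$ is $\kappa$-thick and $\sigma>2\sqrt\kappa$, then $\{y:\nu(\mathcal K_y)>\Phi(-\sigma)\}$ is $\kappa$-thick.

*Proof.* Let $\mathcal D_s=\{y:\nu(\mathcal K_y)>\Phi(s)\}$. These sets are open by Fatou's lemma. They decrease with $s$ and are nonempty for very negative $s$. By (G2),
$$(1-\theta)\mathcal D_s\oplus\theta\mathcal D_{s'}\subseteq\mathcal D_{(1-\theta)s+\theta s'}.$$
In particular, they are convex. Fix $q'\in(0,\infty)^{J-1}$. By Lemma 2, the function $\Lambda(s)=\lambda_{q'}(\mathcal D_s)\in[0,\infty]$ is convex, nondecreasing and not identically infinite. We must show that $\Lambda(-\sigma)\le\kappa|q'|$.

Let $\psi$ be a test function for $\mathcal K$ with $\int\psi^2d\nu=1$. Rearrange it on each fiber by setting
$$\psi^*(y,s)=\inf\big\{r\ge0:\nu\{w:\psi(y,w)>r\}\le\Phi(s)\big\}.$$
The functions $\psi^*(y,\cdot)$ and $\psi(y,\cdot)$ have the same law under their Gaussian measures, and $\psi^*(\cdot,s)$ vanishes outside $\mathcal D_s$. Let $\omega$ be the $s$-marginal of the probability measure $(\psi^*)^2d\nu$, and let $\bar s$ be its mean.

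Decreasing rearrangement is nonexpansive in the supremum norm and in $L^2$. The first property makes $\psi^*(\cdot,s)$ Lipschitz. Apply the second to difference quotients in a coordinate of $y$. Fatou's lemma and dominated convergence then give $\int(\partial\psi^*)^2d\nu\le\int(\partial\psi)^2d\nu$ for each such coordinate. Using $\psi^*(\cdot,s)$ as a test function for $\mathcal D_s$ whenever it is nonzero, we obtain
$$
\sum_{j<J}q'_j\int\|\nabla_{w_j}\psi\|^2d\nu\ \ge\ \int\Lambda\,d\omega.\tag{10}
$$

Next we bound $\bar s$. For $\theta>0$ and bounded $h\ge0$ on $\mathbb R$, the variational formula for entropy gives
$$-\theta\int s\,h(s)\,d\nu\le\operatorname{Ent}(h)+\tfrac12\theta^2\int h\,d\nu.$$
Take $h=\psi^*(y,\cdot)^2$. Its entropy equals that of $\psi(y,\cdot)^2$, so (G4) applies. Integrating over $y$ and choosing $\theta=2\sqrt\kappa$ yields
$$
-\bar s\le E/\sqrt\kappa+\sqrt\kappa,\qquad E=\int\|\nabla_{w_J}\psi\|^2d\nu.\tag{11}
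$$

Let $c+bs$ be any affine minorant of $\Lambda$. Then $b\ge0$, because $\Lambda$ is bounded as $s\to-\infty$. For $q=(q',q_J)$ with $q_J>b/\sqrt\kappa$, (10) and (11) give
$$\mathcal E_q(\psi)\ge c+b\bar s+q_JE\ge c-b\sqrt\kappa.$$
Taking the infimum over $\psi$, thickness gives $c-b\sqrt\kappa\le\kappa|q'|+\kappa q_J$. Letting $q_J\downarrow b/\sqrt\kappa$, we find
$$c-2b\sqrt\kappa\le\kappa|q'|.$$
The supremum of the affine minorants of $\Lambda$ is its lower semicontinuous hull. This hull is therefore at most $\kappa|q'|$ at $-2\sqrt\kappa$. Since $\Lambda$ is nondecreasing and $-\sigma<-2\sqrt\kappa$, the same bound holds for $\Lambda(-\sigma)$. ∎

### B. Inscribed Balls

A fiber of large measure contains a ball, and the center of that ball will determine the forecast.

**Lemma 4.** Let $\mathcal D\subseteq\mathbb R^d$ be open and convex.

1. If $\nu(\mathcal D)>3/10$, then $\mathcal D\supseteq c+\frac38\mathbb B$ for some $c$ with $\|c\|\le\frac32$.
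2. If $\nu(\mathcal D)>\Phi(-\sigma)$ with $0<\sigma\le1/50$, then $\mathcal D\supseteq c+\frac16\mathbb B$ for some $c$ with $\|c\|\le\frac16+\frac32\sigma$.

*Proof.* Choose a compact polytope $\mathcal P=\{w:a_i^\top w\le b_i\}\subset\mathcal D$, with $\|a_i\|=1$, that satisfies the same measure bound.

*Part 1.* Let $g$ be a standard Gaussian vector conditioned on $\mathcal P$, and let $c=\mathbb Eg$. The positive part of a standard normal variable has mean $1/\sqrt{2\pi}$, so
$$\|c\|\le\frac1{\nu(\mathcal P)\sqrt{2\pi}}<\frac32.$$
Each slack $b_i-a_i^\top g$ is nonnegative and has density at most $1/(\nu(\mathcal P)\sqrt{2\pi})$. A nonnegative variable with density at most $D$ has mean at least $1/(2D)$. Hence
$$b_i-a_i^\top c\ge\nu(\mathcal P)\sqrt{\pi/2}>3/8.$$

*Part 2.* Each $b_i$ is at least $-\sigma$, so $\max\{b_i,0\}\le b_i+\sigma$. Let $\delta_{ij}$ be the angle between $a_i$ and $a_j$. The wedge $\{a_i^\top w\le0,\ a_j^\top w\le0\}$ has measure $\frac12-\delta_{ij}/(2\pi)$. Covering $\mathcal P$ by this wedge and two slabs gives
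$$
\frac12-\frac\sigma{\sqrt{2\pi}}\le\Phi(-\sigma)\le\frac12-\frac{\delta_{ij}}{2\pi}+\frac{b_i+b_j+2\sigma}{\sqrt{2\pi}}.
$$
Since $\delta_{ij}\ge1-a_i^\top a_j$, we get $b_i+b_j+3\sigma\ge(1-a_i^\top a_j)/\sqrt{2\pi}$.

Let $\theta$ be a probability vector and put $t=\|\sum_i\theta_ia_i\|\in[0,1]$. Averaging with weights $\theta_i\theta_j$ gives
$$\sum_i\theta_ib_i\ge\frac{1-t^2}{\sqrt{8\pi}}-\frac32\sigma.$$
With $\varrho=\frac16+\frac32\sigma$, the minimax theorem now yields
$$
\max_{\|c\|\le\varrho}\min_i\,(b_i-a_i^\top c)\ \ge\ \min_{0\le t\le1}\Big[\frac{1-t^2}{\sqrt{8\pi}}-\frac32\sigma+\varrho t\Big].
$$
The bracket is concave in $t$. It exceeds $0.169$ at $t=0$ and equals $1/6$ at $t=1$. ∎

### C. Existence of the Forecaster

**Theorem 4.** The pairs in (4) are achievable.

*Proof.* If all $G_j$ vanish, take $\hat\phi=0$. Otherwise, normalize the expectation in (3) to $1$. Fix a horizon $T$ and define the seminorm
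$$N(g_0,\dots,g_T)=\Big\|\sum_{j=0}^TG_jg_j\Big\|_Y.$$
Jensen's inequality gives $\int N^2d\nu\le1$. Every linear form dominated by $N$ thus has Euclidean norm at most $1$, so $N$ is $1$-Lipschitz.

*Step 1: a single time.* We choose $h$, $\kappa$, $\sigma>2\sqrt\kappa$, and a test function $\Psi$ for $\{N<h\}$ such that
$$
\sum_{j=0}^T\kappa_j\le\kappa,\qquad\text{where}\quad\kappa_j=\frac{\int\|\nabla_{g_j}\Psi\|^2d\nu}{\int\Psi^2d\nu}.\tag{12}
$$

For the first pair, take $h=3$ and $\Psi=(1-N^2/9)_+$. Then $\int\|\nabla\Psi\|^2d\nu\le4/81$ and $\int\Psi^2d\nu\ge(8/9)^2$. So $\kappa=1/16$ works. Take $\sigma=0.52$, for which $\Phi(-\sigma)>3/10$.

For the second pair, take
$$\sigma=\varepsilon/50,\qquad s=2\sqrt{\log(3/\sigma)},\qquad h=2+s,\qquad\Psi=\min\{1,(h-N)_+\}.$$
By (G5), the set $\{N\ge1+s\}$ has measure at most $\sigma^2/9$. Outside this set $\Psi=1$, and $\|\nabla\Psi\|\le1$ almost everywhere. So $\kappa=\sigma^2/(9-\sigma^2)$ works, and $2\sqrt\kappa<\sigma$.

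*Step 2: all times.* Index the blocks by $-T,\dots,T$ and let
$$\mathcal K^{(T)}=\bigcap_{t=0}^T\big\{w:N(w_t,w_{t-1},\dots,w_{t-T})<h\big\}.$$
Apply part 2 of Lemma 2, using a shifted copy of $\Psi$ for each set. By (12),
$$\lambda_q(\mathcal K^{(T)})\le\sum_{t=0}^T\sum_{j=0}^Tq_{t-j}\kappa_j\le\kappa|q|.$$
Thus $\mathcal K^{(T)}$ is $\kappa$-thick, with $\kappa$ independent of $T$.

*Step 3: backward recursion.* For $t=T,\dots,-T$, define
$$\mathcal K^{(t-1)}=\big\{y:\nu(\mathcal K^{(t)}_y)>\Phi(-\sigma)\big\}.$$
By Lemma 3, all these sets are $\kappa$-thick. In particular, $\mathcal K^{(-T-1)}$ contains the empty history.

By Lemma 4, for each $y\in\mathcal K^{(t-1)}$ the fiber $\mathcal K^{(t)}_y$ contains a ball $c_t(y)+r\mathbb B$ with $\|c_t(y)\|\le\alpha r$. For the first pair, $r=3/8$ and $\alpha=4$. For the second, $r=1/6$ and $\alpha=1+\varepsilon\ge1+9\sigma$. Hence, for any inputs $\phi(t)\in\mathbb B$, the recursion
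$$w_t=c_t(w_{-T},\dots,w_{t-1})+r\phi(t)$$
produces a point of $\mathcal K^{(T)}$.

*Step 4: removing negative times.* Put $\phi(t)=0$ for $t<0$. Run the recursion on $\phi$ and on $-\phi$, obtaining sequences $w^\pm$ with centers $c_t^\pm$. They agree for $t<0$. For $t\ge0$, define
$$\hat\phi(t)=\frac{c_t^--c_t^+}{2r},\qquad\text{so that}\qquad\phi(t)-\hat\phi(t)=\frac{w_t^+-w_t^-}{2r}.$$
This forecast depends only on earlier values of $\phi$ and has norm at most $\alpha$. Since $w^\pm\in\mathcal K^{(T)}$, the filtered error in (3) is at most $h/r$ for $t\le T$.

For the first pair, $h/r=8$. For the second,
$$h/r=12+12\sqrt{\log(150/\varepsilon)}\le40\sqrt{\log(e/\varepsilon)}.$$

*Step 5: infinite horizon.* The forecasters bounded by $\alpha$ form a product of closed balls indexed by finite histories. This space is compact by Tychonoff's theorem. Those that satisfy (3) for $t\le T$ form a closed subset, which is nonempty by Step 4. These subsets decrease with $T$, so they have a common element. ∎

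## VI. Examples

Both examples have $\mathcal V=\{0\}$, $x(0)=0$ and a scalar matched uncertainty $f(t)=B\varphi(t)$.

### A. Double Integrator with Matched Uncertainty

The double integrator of [1] is
$$x_1^+=x_1+0.2x_2,\qquad x_2^+=x_2+u+\varphi,$$
with $|x_1|\le4$, $|x_2|\le3$ and $|u|\le2$. It has $M=1$. By Theorem 3, the input limit alone gives a model no worst-case advantage.

With the state constraints, cancellation tolerates $|\varphi|\le2$, and no controller tolerates a larger constant $\varphi$. The robust law
$$u(t)=-\tfrac76\varphi(t-1)+\tfrac16\varphi(t-7)$$
has impulse responses to $x_1$, $x_2$ and $u$ with $\ell_1$ norms $0.7$, $2$ and $4/3$. It therefore tolerates $|\varphi|\le3/2$, so the model is worth at most a factor $4/3$. The larger factor reported in [1] was measured with noise, from a nonzero initial state, and against a benchmark with a fixed terminal gain.

### B. Linear Feedback Does Not Suffice

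Theorem 2 fails if the robust controller must be linear and time-invariant. Let $n$ be a power of two, and consider
$$x_1^+=u+\varphi,\qquad x_{i+1}^+=x_i\quad(i<n),\qquad|\varphi|\le1.$$
Let $a,b\in\{\pm1\}^n$ be a Golay pair [27]. Their aperiodic autocorrelations sum to $2n$ at lag zero and to zero at every other lag. Set
$$\|z\|_{\mathcal Z}^2=u^2+\frac{(a^\top x)^2+(b^\top x)^2}{2n}+\frac{\|x\|^2}n.$$
Cancellation gives $\gamma_{\rm mod}\le1$, and $K=0$ gives $\mu^2\le2$. Hence $\gamma_{\rm rob}<16$ for every $n$.

Under a linear time-invariant robust controller, $u+\varphi=s*\varphi$ for a causal sequence $s$ with $s_0=1$. Then
$$\|a*s\|_1+\|b*s\|_1\ge\langle a*s,a\rangle+\langle b*s,b\rangle=2n.$$
Some disturbance therefore drives $|a^\top x|$ or $|b^\top x|$ to at least $n$, and the level is at least $\sqrt{n/2}$. A comparison with linear robust feedback can thus overstate the value of a model by an unbounded factor.

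## VII. Discussion and Conclusions

In the worst case over functions with a given ellipsoidal range, a robust controller can match a perfectly informed one, up to a universal factor and a white-noise term. When the white-noise term is small compared with $\gamma_{\rm mod}$, the two levels nearly coincide by (7). Under input limits alone, a model helps only if the system has poles outside the unit circle.

These conclusions concern guarantees that are uniform over bounded feature maps. A model of one particular smooth function may be worth more, and learning can improve tracking or cost even when it does not improve the safety level.

Three questions remain open. Our forecaster comes from a recursion on convex sets and a compactness argument, and we do not know an efficient implementation with dimension-free constants. We have not shown that the factor $\sqrt{\log(e/\varepsilon)}$ in (7) is necessary. Finally, for uncertainty of high rank or for many constraints, the gap between (6) and (8) leaves room for a quantity that determines $\gamma_{\rm rob}$ more precisely than $\mu$.
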